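# The distribution of the randomized low-rank approximation error for an arbitrary covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized range finders project a matrix onto the span of a few Gaussian vectors. Scotto Di Perrotolo, Diouane, Gürol and Vasseur bounded the resulting Frobenius error from above, in expectation and in probability, for a general covariance matrix. We determine the distribution of this error. For every matrix and every covariance, the squared error is within $O(\sqrt{\log\nu/\nu})$ standard deviations of a Gaussian variable with explicit mean and variance. Here $\nu$ is an effective oversampling parameter and the implied constant is absolute. No assumption is made on dimensions, gaps, conditioning or alignment of singular vectors. The approximation also gives the quantiles in both tails, down to probability $e^{-c\nu}$. The power of $\nu$ in the rate is optimal. As a consequence, the factor $3u^2t^2$ in the square of the earlier probability bound becomes $1+O(u/\sqrt p)$ for $u\le c\sqrt p$, where $p$ is the oversampling.

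**MSC codes:** 65F55, 68W20, 60B20, 60F05.

## 1 Introduction

Consider a matrix $A\in\mathbb R^{m\times n}$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and split its singular value decomposition (SVD) after $k$ terms:
$$A=A_k+\overline A_k=U_k\Sigma_kV_k^T+\overline U_k\overline\Sigma_k\overline V_k^T .$$
A randomized range finder approximates $A$ by $\Pi(Z)A$, where $\Pi(Z)$ is the orthogonal projector onto the range of $Z=DG$. The matrix $D\in\mathbb R^{m\times r}$ is fixed, and $G\in\mathbb R^{r\times\ell}$ has independent standard Gaussian entries. The columns of $Z$ thus have covariance $K=DD^T$. We study the squared error
$$\mathcal E=\|[I-\Pi(Z)]A\|_F^2 .$$
The choices $D=A$, $D=A(A^TA)^q$ and $D=AL$ give the randomized SVD (RSVD) [14], the randomized power iteration [13] and the generalized RSVD [4].

Scotto Di Perrotolo, Diouane, Gürol and Vasseur [19] treated all these choices in one theorem. Suppose that $K_k=U_k^TKU_k$ is invertible and $\overline\Sigma_k\ne0$. Put $p=\ell-k$ and
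$$\tau_k=\frac{\|\overline U_k^TKU_kK_k^{-1}\Sigma_k\|_F}{\|\overline\Sigma_k\|_F},\qquad \rho_k=\frac{\|D[I-\Pi(D^TU_k)]\|_F\,\|\Sigma_kK_k^{-1/2}\|_F}{\|\overline\Sigma_k\|_F}.$$
Their analysis gives, for $p\ge2$,
$$\mathbb E\,\mathcal E\le\Big(1+\tau_k^2+\frac{\rho_k^2}{p-1}\Big)\|\overline\Sigma_k\|_F^2 .\tag{1.1}$$
For $p\ge4$ and $u,t\ge1$, their theorem also states that, with probability at least $1-e^{-u^2/2}-t^{-p}$,
$$\mathcal E\le\Big(1+\tau_k+\sqrt3\,ut\,\frac{\rho_k}{\sqrt{p+1}}\Big)^2\|\overline\Sigma_k\|_F^2 .\tag{1.2}$$
Their experiments show that (1.2) lies far above the observed errors, whose spread is small.

More is known about the mean. Epperly and Webber [11] found its exact worst case for the RSVD. Dereziński, Liang, Liao and Mahoney [9] approximated it by the quantity $\Phi$ defined below, under a stable rank condition. Akhtiamov, Ghane and Hassibi [1] obtained an asymptotically exact error formula. Non-asymptotic deterministic equivalents for related regression problems appear in [7, 8, 16].

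The closest distributional result we know is the central limit theorem of Hu, Yang and Han [15] for weighted traces of functions of a sample covariance matrix, which extends [2]. It requires dimension proportional to sample size, and the nonzero eigenvalues of both the covariance and the weight must stay bounded away from zero and infinity. This excludes the decaying spectra for which low-rank approximation is used.

We give an explicit Gaussian approximation to $\mathcal E$ for every pair $(A,D)$. Its accuracy, relative to the standard deviation of that pair, depends on a single parameter $\nu$. To our knowledge, even the order of the variance was not known in this generality. The result replaces the one-sided bounds (1.1) and (1.2) by two-sided formulas for the mean, the variance and the quantiles. Our constants are absolute but large, so the gain over [19] concerns large $\nu$ or large $p$.

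Section 2 collects standard tools, and Section 3 states the main results. Section 4 specializes them to the three algorithms above. Section 5 tests their sharpness on solvable examples, and Section 6 concludes. The main theorem is proved in Appendix A.

## 2 Preliminaries

**Notation.** The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $c,c',c_1$ are positive absolute constants. For a scalar random variable, $\|X\|_s=(\mathbb E|X|^s)^{1/s}$. We write $\preceq$ for the semidefinite order and $\xi$ for a standard Gaussian variable.

**Wasserstein distance.** The distance $\mathcal W_s(X,Y)$ is the infimum of $\|X-Y\|_s$ over all couplings. On the real line it is attained by matching quantiles.

**Nets.** The unit sphere of $\mathbb R^j$ has an $\varepsilon$-net with at most $(1+2/\varepsilon)^j$ points. The norm of a vector $v$ is at most twice the maximum of $x^Tv$ over a $1/2$-net. The spectral norm of a symmetric matrix $X$ is at most twice the maximum of $|x^TXx|$ over a $1/4$-net. We combine these facts with $\|\max_{i\le j}|X_i|\|_s\le j^{1/s}\max_i\|X_i\|_s$.

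**Moment inequalities.** Let $s\ge2$. For independent random signs, Khintchine's inequality gives $\|\sum_i\varepsilon_ix_i\|_s\le\sqrt s\,(\sum_ix_i^2)^{1/2}$. For a continuous martingale started at zero, the Burkholder–Davis–Gundy inequality holds in the form [3]
$$\Big\|\sup_{t'\le t}|X_{t'}|\Big\|_s\lesssim\sqrt s\,\big\|\langle X\rangle_t^{1/2}\big\|_s .\tag{2.1}$$

**Ridge identity.** For $\gamma>0$,
$$\gamma\operatorname{tr}\big(X^T(K+\gamma I)^{-1}X\big)=\min_Y\big(\|X-DY\|_F^2+\gamma\|Y\|_F^2\big).\tag{2.2}$$

## 3 The distribution of the general low-rank approximation error

Assume $1\le\ell<\operatorname{rank}D$, since for larger $\ell$ the error is deterministic. Let $\kappa>0$ be the solution of $\operatorname{tr}K(K+\kappa I)^{-1}=\ell$, and put
$$P=K(K+\kappa I)^{-1},\qquad N=I-P,\qquad S=PN,\qquad \nu=\operatorname{tr}S=\ell-\operatorname{tr}P^2 .$$
We call $\nu$ the *effective oversampling*. It tends to $\ell-k$ when $K$ has $k$ dominant eigenvalues and a long flat tail (Section 5). It is proportional to $\ell$ under polynomial decay (Section 4.1).

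With $a=\operatorname{tr}(A^TSA)/\nu$, define the traceless matrix
$$C=S^{1/2}(AA^T-aI)S^{1/2}$$
and the scalars
$$\Phi=\operatorname{tr}(A^TNA),\qquad b=\frac{\operatorname{tr}(PC)}{\nu},\qquad \eta=\Big(\frac{2\|C\|_F^2}{\nu}+2b^2\Big)^{1/2}.$$
Since $0\preceq P\preceq I$ and $\|S\|_F^2\le\nu$, we have
$$|b|\le a,\qquad \eta\lesssim\frac{\|A^TSA\|_F}{\sqrt\nu}+\frac{\operatorname{tr}(A^TSA)}{\nu}.\tag{3.1}$$

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for all $A$, $D$ and $1\le\ell<\operatorname{rank}D$, and all $2\le s\le c\nu$,*
$$\mathcal W_s\big(\mathcal E,\ \Phi+b+\eta\,\xi\big)\ \lesssim\ \eta\,s\sqrt{\frac{\log(\nu/s)}{\nu}} .$$

The proof is in Appendix A. To read off bounds in expectation and in probability, let
$$\mathcal Q(z)=\inf\{x:\mathbb P(\mathcal E\le x)\ge\mathbb P(\xi\le z)\}$$
be the quantile of $\mathcal E$ at the Gaussian level $z$.

**Corollary 3.2.** *For a small enough absolute constant $c$, the following hold whenever $\nu\ge1/c$.*

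*(i) The mean and the variance satisfy*
$$|\mathbb E\,\mathcal E-\Phi-b|+\big|\sqrt{\operatorname{Var}\mathcal E}-\eta\big|\lesssim\eta\sqrt{\log\nu/\nu}.$$

*(ii) If $z^2\le c\nu$ and $s=z^2+\log\nu$, then*
$$|\mathcal Q(z)-\Phi-b-\eta z|\lesssim\eta\,s\sqrt{\log(\nu/s)/\nu}.$$
*In particular, the left side is at most $\eta|z|/2$ for $1\le z^2\le c\nu$, and it is $o(\eta|z|)$ for $1\le z^2=o(\nu)$.*

*Proof.* Part (i) is the case $s=2$ of Theorem 3.1.

For (ii), we may assume $\eta>0$. The function $\psi=(\mathcal Q-\Phi-b)/\eta$ is nondecreasing, and the theorem bounds $\|\psi(\xi)-\xi\|_s$. Put $2h=|\psi(z)-z|$. If $h\le\nu^{-1/2}$, we are done. Otherwise, monotonicity gives $|\psi(x)-x|\ge h$ on an interval of length $\nu^{-1/2}$ with endpoint $z$. This interval has Gaussian measure $\gtrsim\nu^{-1/2}e^{-z^2}\ge e^{-s}$, so $h\lesssim\|\psi(\xi)-\xi\|_s$.

For $|z|\ge1$, the resulting bound divided by $\eta|z|$ is $O\big(\sqrt{(z^2/\nu)\log(\nu/z^2)}+\nu^{-1/2}\log^{3/2}\nu\big)$. This proves the last assertion. ∎

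The next result expresses the gain in the coefficients of [19]. Its first part requires nothing of $\nu$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$, and let $\Lambda_k=\sum_{j>k}\lambda_j$.

**Theorem 3.3.** *Suppose that $K_k$ is invertible, $\overline\Sigma_k\neq0$ and $p=\ell-k\ge2$. Put $\gamma=\Lambda_k/p$ and $M=\gamma A_k^T(K+\gamma I)^{-1}A_k$.*

*(i) For $1\le u\le c\sqrt p$, with probability at least $1-e^{-u^2/2}$,*
$$\mathcal E\le\|\overline\Sigma_k\|_F^2+\operatorname{tr}M+c'u\Big(\frac{\|M\|_F}{\sqrt p}+\frac{\operatorname{tr}M}{p}\Big),\tag{3.2}$$
*and therefore*
$$\mathcal E\le\Big[1+\Big(1+\frac{2c'u}{\sqrt p}\Big)\Big(\tau_k^2+\frac{\rho_k^2}{p}\Big)\Big]\|\overline\Sigma_k\|_F^2 .\tag{3.3}$$

*(ii) If $\nu\ge2$, the centre $\Phi+b$ is at most the right side of (1.1).*

*Proof.* (i) We have $\mathcal E\le\|\overline\Sigma_k\|_F^2+\min_Y\|A_k-ZY\|_F^2$. Also,
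$$\ell_0:=\operatorname{tr}K(K+\gamma I)^{-1}<k+\Lambda_k/\gamma=\ell .$$
For a large integer $h$, append $h$ zero rows to $A_k$ and replace $D$ by $D\oplus\sqrt\varepsilon I_h$, where $h\varepsilon/(\varepsilon+\gamma)=\ell-\ell_0$. This can only increase the minimum.

The enlarged problem has $\kappa=\gamma$ and $\Phi=\operatorname{tr}M$. Since $\lambda^2/(\lambda+\gamma)^2\le\lambda/(4\gamma)$, its effective oversampling is at least
$$\ell-k-p/4-(\ell-\ell_0)^2/h\ge p/2 .$$
Moreover, $A_k^TSA_k\preceq M$ in that problem. Corollary 3.2(ii) with $z=u$, together with (3.1), gives (3.2).

Now take $X=A_k$ and $Y=D^TU_kK_k^{-1}\Sigma_kV_k^T$ in (2.2). The Eckart–Young theorem gives $\Lambda_k\le\|D[I-\Pi(D^TU_k)]\|_F^2$. Hence, for $x>0$,
$$x\Lambda_k\operatorname{tr}\big(A_k^T(K+x\Lambda_kI)^{-1}A_k\big)\le(\tau_k^2+x\rho_k^2)\|\overline\Sigma_k\|_F^2 .\tag{3.4}$$
Taking $x=1/p$ and using $\|M\|_F\le\operatorname{tr}M$ yields (3.3).

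(ii) The eigenvalues of $P$ and $S$ satisfy $P_j\le\lambda_j/\kappa$ and $P_j^2=S_j\lambda_j/\kappa$. Since $p\le\sum_{j>k}P_j$, these relations and the Cauchy–Schwarz inequality give $\kappa\le(\Lambda_k/p)\min\{1,\nu/p\}$.

Put $\gamma'=\Lambda_k/(p-1)$. The function $(x-1)/x^2$ decreases for $x\ge2$, so $\kappa/\gamma'\le1-1/\nu$. Therefore
$$\gamma'(K+\gamma'I)^{-1}=N\big(N+(\kappa/\gamma')P\big)^{-1}\succeq N(I-P/\nu)^{-1}\succeq N+S/\nu .$$
As $b\le a$, we get $\Phi+b\le\gamma'\operatorname{tr}(A^T(K+\gamma'I)^{-1}A)$. The part $\overline A_k$ contributes at most $\|\overline\Sigma_k\|_F^2$, and (3.4) bounds the rest. ∎

Compared with (1.2), the bound (3.3) has no terms linear in $\tau_k$ or $\rho_k$, and the factor $3u^2t^2$ has become $1+O(u/\sqrt p)$.

## 4 Particular choices for the covariance matrix

### 4.1 The RSVD ($D=A$)

Here $AA^T=K$, which gives
$$\Phi=\kappa\ell,\qquad C=\kappa\Big(P-\frac\ell\nu S\Big).\tag{4.1}$$
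By (3.1), $\eta\lesssim\kappa\ell/\nu$. The relative fluctuations of the RSVD error are therefore $O(1/\nu)$ for every matrix with $\nu\ge1/c$. Under polynomial decay, the limit law has a closed form.

**Corollary 4.1.** *Let $D=A\in\mathbb R^{m\times m}$ with $\sigma_j^2=j^{-\alpha}$ for a fixed $\alpha>1$. If $\ell\to\infty$ and $m/\ell\to\infty$, then $\kappa\sim\big(\pi/(\alpha\ell\sin(\pi/\alpha))\big)^\alpha$ and, in distribution,*
$$\frac{\mathcal E}{\kappa}-\ell\ \longrightarrow\ \mathcal N\Big(\frac{\alpha-1}{2},\ \frac{(\alpha-1)(5\alpha-1)}{6}\Big).$$

*Proof.* Riemann sums give $\operatorname{tr}P^i\sim\kappa^{-1/\alpha}\int_0^\infty(1+x^\alpha)^{-i}dx$. The integral equals $\pi/(\alpha\sin(\pi/\alpha))$ for $i=1$, and it is multiplied by $1-1/(i\alpha)$ on passing from $i$ to $i+1$. Thus
$$\nu\sim\frac\ell\alpha,\qquad\operatorname{tr}(PS)\sim\frac{\ell(\alpha-1)}{2\alpha^2},\qquad\operatorname{tr}S^2\sim\frac{\ell(\alpha^2-1)}{6\alpha^3}.$$
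By (4.1), $b/\kappa\to(\alpha-1)/2$ and $\|C\|_F^2/(\kappa^2\nu)\to(\alpha^2-1)/6$. Apply Theorem 3.1. ∎

For $\alpha=2$, the error is asymptotic to $\pi^2/(4\ell)$ and its standard deviation has order $\ell^{-2}$. The best choice of $k$ in (1.1) gives $(4+o(1))/\ell$. That bound is thus of order $\ell$ standard deviations too high.

### 4.2 The randomized power iteration ($D=A(A^TA)^q$)

**Corollary 4.2.** *Let $q\ge0$, $1\le k<\ell<\operatorname{rank}A$ and $1\le u\le c\sqrt p$. With probability at least $1-e^{-u^2/2}$,*
$$\mathcal E\le\Big[1+\Big(\frac{\sigma_{k+1}}{\sigma_k}\Big)^{4q}\frac kp\Big(1+\frac{c'u}{\sqrt{kp}}+\frac{c'u}{p}\Big)\Big]\|\overline\Sigma_k\|_F^2 .$$

*Proof.* The matrix $M$ has rank $k$. Its eigenvalues are at most $\gamma\sigma_k^{-4q}\le(\sigma_{k+1}/\sigma_k)^{4q}\|\overline\Sigma_k\|_F^2/p$. Apply (3.2). ∎

### 4.3 The generalized RSVD ($D=AL$)

By (2.2),
$$\Phi=\min_Y\big(\|A(I-LY)\|_F^2+\kappa\|Y\|_F^2\big),$$
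and (3.1) gives $\eta\lesssim\Phi/\sqrt\nu$ for $\nu\ge1$. Theorem 3.1 needs no target rank and no condition on $L^TV_k$. Because it is two-sided, it can show that one choice of $L$ is better than another, which a comparison of upper bounds cannot do.

## 5 Exactly solvable examples

**The rate.** Take $A=e_1\in\mathbb R^m$ and $D=I_m$. Then $b=0$, and $1-\mathcal E$ has the $\mathrm{Beta}(\ell/2,(m-\ell)/2)$ law. As $m\to\infty$, we have $\nu\to\ell$, and $(\mathcal E-\Phi)/\eta$ tends in law to $X=(\ell-\chi^2_\ell)/\sqrt{2\ell}$. In any coupling,
$$\sqrt{8/\ell}=|\mathbb EX^3-\mathbb E\xi^3|\le\|X-\xi\|_2\,\|X^2+X\xi+\xi^2\|_2\lesssim\|X-\xi\|_2 .$$
The power $\nu^{-1/2}$ in Theorem 3.1 is therefore optimal. In particular, one cannot expect a Gaussian limit when $\nu$ stays bounded.

**The range of $s$.** Take $D=A$, with $k$ squared singular values equal to $\lambda$ and $m-k$ equal to $1/(m-k)$. Let $m\to\infty$ and then $\lambda\to\infty$. The formula $\mathcal E=\operatorname{tr}K-\operatorname{tr}\big(Z^TKZ(Z^TZ)^{-1}\big)$ shows that $\mathcal E$ tends in law to $1+\operatorname{tr}W^{-1}$, where $W$ is a $k\times k$ Wishart matrix with $\ell$ degrees of freedom. Also $\nu\to p$. For $p\ge4$, (4.1) and the inverse Wishart moments [20] give the following comparison.

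| | Limit of our formula | Exact value for the limit law |
|---|---|---|
| Mean | $1+k/p+k/p^2$ | $1+k/(p-1)$ |
| Variance | $2k\ell/p^4$ | $2k(\ell-1)/\big(p(p-1)^2(p-3)\big)$ |

The diagonal entries of $W^{-1}$ have law $1/\chi^2_{p+1}$, so the limit has no moment of order $(p+1)/2$. By Fatou's lemma, the restriction $s\le c\nu$ is necessary up to the value of $c$.

## 6 Conclusions

Once the effective oversampling $\nu$ is large, the squared Frobenius error of a Gaussian range finder is approximately normal, uniformly over the matrix and the covariance. The three numbers $\Phi$, $b$ and $\eta$ give its mean, its variance and its quantiles in both tails. Two questions remain open. We do not know whether the logarithmic factor in Theorem 3.1 is needed. Our proof also does not give constants small enough to replace (1.2) numerically at small oversampling.

## Appendix A. Proof of Theorem 3.1

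We first show that $\mathcal E-\Phi$ has sub-Gaussian moments at scale $\eta$. We then let $K$ diffuse in a way that preserves the law of the error. Along this diffusion, $\Phi$ has nearly deterministic drift and quadratic variation. The first step controls what remains when the diffusion is stopped.

Several tools are borrowed. Integration by parts on the orthogonal group is standard [18], and we derive moments from it in the manner of Stein's method [6]. Grouping coordinates by size is familiar from compressed sensing [5]. The diffusion is Brownian motion on positive definite matrices [17], and Lemma A.6 expresses the harmonicity of Poisson integrals [12]. The final coupling follows the martingale embedding approach of [10].

We work in the range of $K$, which has dimension $d>\ell$. Let $\mathsf A$ be the compression of $AA^T$ to this space. We may take $Z=K^{1/2}G$, where $G$ is a $d\times\ell$ standard Gaussian matrix with rows $g_i^T$. With $\Pi=\Pi(Z)$,
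$$\mathcal E=\|A\|_F^2-\operatorname{tr}(\mathsf A\Pi),\qquad\Phi=\|A\|_F^2-\operatorname{tr}(\mathsf AP).$$

### A.1 A concentration inequality

In this subsection, $K$ is diagonal and scaled so that $\kappa=1$. We assume $2\le s\le c_1\nu$, where the small absolute constant $c_1$ may decrease from one lemma to the next. Put
$$\Xi=S^{-1/2}(P-\Pi)S^{-1/2},\qquad R=G(G^TKG)^{-1}G^T,\qquad Q=\Pi(G).$$
Then $\operatorname{tr}(S\Xi)=0$ and $\mathcal E-\Phi=\operatorname{tr}(C\Xi)$. Since $N^{-1}=I+K$, the Woodbury formula gives
$$\Xi=N^{-1}-N^{-1}RN^{-1}=(N-Q)^{-1}.\tag{A.1}$$
Substituting $Q=N-\Xi^{-1}$ into $Q^2=Q$ gives
$$\Xi S\Xi=I+P\Xi-\Xi N.\tag{A.2}$$

The projector $Q$ is uniformly distributed, so (A.1) yields two symmetries. First, the law of $\Xi$ is invariant under conjugation by diagonal sign matrices. Second, replacing $(K,\ell,Q)$ by $(K^{-1},d-\ell,I-Q)$ exchanges $P$ and $N$ and changes $\Xi$ to $-\Xi$.

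Let $y=\operatorname{tr}(N\Pi)=\operatorname{tr}(P(I-\Pi))$. Adding the two expressions, we find
$$2y\ge\sum_i\min\{P_i,N_i\}\ge\nu .\tag{A.3}$$
Finally, set
$$U=I-\Xi N=N^{-1}R,\qquad H=UPU^T=P-\Xi S-S\Xi+\Xi NS\Xi .$$
Below, $B$ is a fixed symmetric matrix and $F=\operatorname{tr}(B\Xi)$.

**Lemma A.1.** *Define*
$$J_0=\operatorname{tr}(B\Xi S\Xi N)-\operatorname{tr}(B\Xi NS\Xi),\qquad J_1=\operatorname{tr}(BUBU)+\operatorname{tr}(B\Xi BH).$$
*Then*
$$\|F\|_s^2\le\frac2\nu\,\Big\|\frac{J_0^2}{y}+4s\max\{J_1,0\}\Big\|_{s/2}.$$

*Proof.* Let $\omega_{ij}=e_ie_j^T-e_je_i^T$, and let $\partial_{ij}$ be the derivative at $\varepsilon=0$ along $Q\mapsto e^{\varepsilon\omega_{ij}}Qe^{-\varepsilon\omega_{ij}}$. By invariance, such derivatives have mean zero. Since $\Xi Q=-U$, (A.1) gives
$$\partial_{ij}\Xi=U\omega_{ij}\Xi-\Xi\omega_{ij}U^T,\qquad\partial_{ij}F=2\operatorname{tr}(\omega_{ij}\Xi BU).$$
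Use the identity $\sum_{i,j}(X\omega_{ij}Y)_{ij}=\operatorname{tr}X\operatorname{tr}Y-\operatorname{tr}(XY^T)$, together with $\operatorname{tr}(\Xi S)=0$ and $\operatorname{tr}(U^TS)=y$. This gives
$$\sum_{i,j}\partial_{ij}(BUP)_{ij}=yF+\operatorname{tr}\big(B(US\Xi-\Xi SU)\big)=yF+J_0 .$$
By (A.2), $UP\Xi=-U$. Hence
$$\sum_{i,j}(BUP)_{ij}\,\partial_{ij}F=2\operatorname{tr}\big((BUP-PU^TB)\Xi BU\big)=-2J_1 .$$
For every $C^1$ function $f$, taking the mean of $\sum_{i,j}\partial_{ij}[f(F)(BUP)_{ij}]$ therefore yields
$$\mathbb E[(yF+J_0)f(F)]=2\,\mathbb E[J_1f'(F)].$$
Choose $f(x)=x|x|^{s-2}$ and use $|J_0F|\le yF^2/2+J_0^2/(2y)$. We obtain
$$\mathbb E\,y|F|^s\le\mathbb E\,|F|^{s-2}\big(J_0^2/y+4s\max\{J_1,0\}\big).$$
Conclude with (A.3) and Hölder's inequality. ∎

**Lemma A.2.** *If $\operatorname{rank}B\le4s$, then $\|F\|_s\lesssim\sqrt{s/\nu}\,\|B\|_F$. In particular, $\|\Xi_{ii}\|_s\lesssim1$ and $\|R_{ii}\|_s\lesssim1$.*

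*Proof.* Let $\varphi$ be the supremum of $\|F\|_s$ over such $B$ with $\|B\|_F=1$. It is finite because $\Xi$ is bounded.

Fix one such $B$, with range $\mathcal V$. Let $\zeta-1$ be the spectral norm of the compression of $\Xi$ to $\mathcal V+N\mathcal V+N^2\mathcal V$. This space has dimension at most $12s$, so a $1/4$-net gives $\|\zeta\|_s\lesssim1+\varphi$.

By (A.2), the compressions to $\mathcal V$ of $\Xi$, $U$, $\Xi S\Xi$ and $\Xi S\Xi N$ have spectral norm $O(\zeta)$. The same holds for $\Xi NS\Xi$, which lies between $0$ and $\Xi S\Xi$, and hence for $H$. Thus $J_0^2\lesssim s\zeta^2$ and $|J_1|\lesssim\zeta^2$.

Lemma A.1 now gives $\varphi\lesssim\sqrt{s/\nu}\,(1+\varphi)$. For $c_1$ small, the term in $\varphi$ on the right can be absorbed. The bounds on diagonal entries follow by taking $B=e_ie_i^T$ and using $R_{ii}=N_i-N_i^2\Xi_{ii}$. ∎

**Lemma A.3.** *If $B$ has zero diagonal, then $\|F\|_s\lesssim\sqrt{s/\nu}\,\|B\|_F$.*

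*Proof.* The variable $F$ is the average of $4\sum_{i\in\mathcal I,\,j\notin\mathcal I}B_{ij}\Xi_{ij}$ over all index sets $\mathcal I$. It therefore suffices to fix $\mathcal I$ and bound $\sum_{i\in\mathcal I}x_i$, where
$$x_i=\sum_{j\notin\mathcal I}B_{ij}\Xi_{ij},\qquad r_i^2=\sum_{j\notin\mathcal I}B_{ij}^2 .$$
Order $\mathcal I$ by decreasing $r_i$ and cut it into consecutive groups $\mathcal I_1,\mathcal I_2,\dots$ of size $\lceil s\rceil$, the last possibly smaller. Lemma A.2 bounds the sum over $\mathcal I_1$.

That lemma also applies to every linear combination of the $x_i$ within one group. A $1/2$-net then gives
$$\Big\|\sum_{i\in\mathcal I_j}x_i^2\Big\|_{s/2}\lesssim\frac s\nu\max_{i\in\mathcal I_j}r_i^2\le\frac1\nu\sum_{i\in\mathcal I_{j-1}}r_i^2\qquad(j\ge2).$$
The joint law of the $x_i$ is invariant under sign changes. By Khintchine's inequality,
$$\Big\|\sum_{i\in\mathcal I\setminus\mathcal I_1}x_i\Big\|_s^2\le s\sum_{j\ge2}\Big\|\sum_{i\in\mathcal I_j}x_i^2\Big\|_{s/2}\lesssim\frac s\nu\|B\|_F^2 .\qquad∎$$

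**Lemma A.4.** *If $B=\operatorname{diag}(B_i)$, then*
$$\|F\|_s\lesssim\sqrt s\,\Big(\frac{\|B\|_F}{\sqrt\nu}+\frac{|\operatorname{tr}(PB)|+|\operatorname{tr}(NB)|}{\nu}\Big).$$

*Proof.* **Reduction.** Put $[B]=\|B\|_F+|\operatorname{tr}B|/\sqrt\nu$. Write $B=B^-+B^+$, where $B^-$ keeps the entries with $P_i\le1/2$. Since $\min\{P_i,N_i\}^2\le S_i$, both $|\operatorname{tr}B^--\operatorname{tr}(NB)|$ and $|\operatorname{tr}B^+-\operatorname{tr}(PB)|$ are at most $\sqrt\nu\|B\|_F$. By the symmetry exchanging $P$ and $N$, it suffices to prove $\|F\|_s\lesssim\sqrt{s/\nu}\,[B]$ when $B=B^-$.

Assign the indices with $P_i\le1/2$ independently and uniformly to 20 groups. Over these indices, $\sum P_i\le2\nu$ and $\sum P_i^2\le\nu$. By Chebyshev's inequality, with probability at least $1-100/\nu$ every group $\mathcal I$ satisfies
$$\sum_{i\in\mathcal I}P_i\le\nu/5 .\tag{A.4}$$
By Markov's inequality, with probability at least $1/2$ every group satisfies $|\sum_{i\in\mathcal I}B_i-\operatorname{tr}B/20|\le\sqrt2\|B\|_F$. Some partition has both properties. We may therefore assume that $B$ is supported on one nonempty set $\mathcal I$ on which $P_i\le1/2$ and (A.4) holds.

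**Removing the rows in $\mathcal I$.** Obtain $K_\varepsilon$ from $K$ by multiplying the entries indexed by $\mathcal I$ by $\varepsilon\in(0,1)$. We have
$$\sum_{i\notin\mathcal I}\frac{\lambda_i}{\lambda_i+1/2}\ge\sum_{i\notin\mathcal I}\Big(P_i+\frac{S_i}2\Big)\ge\ell+\frac\nu5 .$$
The parameters of $K_\varepsilon$ thus satisfy $1/2\le\kappa_\varepsilon\le1$ and $\nu_\varepsilon\ge\frac12\sum_{i\notin\mathcal I}S_i\ge2\nu/5$. The same display shows that more than $\ell$ indices lie outside $\mathcal I$. Hence
$$W=\Big(\sum_{i\notin\mathcal I}\lambda_ig_ig_i^T\Big)^{-1}\succeq(G^TKG)^{-1}$$
exists almost surely.

After decreasing $c_1$, Lemma A.2 applies to $K_\varepsilon/\kappa_\varepsilon$ with exponent $s'=c_1\nu$. It bounds $g_i^T(G^TK_\varepsilon G)^{-1}g_i$ for $i\in\mathcal I$. Letting $\varepsilon\downarrow0$ gives $\|g^TWg\|_{s'}\lesssim1$, where $g$ is a standard Gaussian vector independent of $W$.

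Averaging over $g$ gives $\|\operatorname{tr}W\|_{s'}\lesssim1$. Keeping only the top eigenvalue of $W$ and using $\|\xi^2\|_{s'}\gtrsim s'$ gives $\|\lambda_{\max}(W)\|_{s'}\lesssim1/\nu$. Consequently,
$$\big\|\|W\|_F\big\|_s\lesssim\nu^{-1/2}.\tag{A.5}$$

For a diagonal matrix $B'$ supported on $\mathcal I$, put $\Gamma(B')=\|R^{1/2}B'R^{1/2}\|_F$. For symmetric $X$, the quantity $\operatorname{tr}(XWXW)$ is increasing in $W\succeq0$. Therefore
$$\Gamma(B')\le\|W^{1/2}G_{\mathcal I}^TB'G_{\mathcal I}W^{1/2}\|_F ,$$
where $G_{\mathcal I}$ consists of the rows in $\mathcal I$ and $B'$ is restricted accordingly.

Condition on $W$. The matrix on the right has mean $(\operatorname{tr}B')W$. To bound its centred part, subtract an independent copy and rotate the two Gaussian matrices through the angle $\pi/4$. The conditional $L^s$ norm of its Frobenius norm is then at most twice that of $\|W^{1/2}G_{\mathcal I}^TB'G'_{\mathcal I}W^{1/2}\|_F$, where $G'_{\mathcal I}$ is an independent copy of $G_{\mathcal I}$.

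Let $\varrho$ be the conditional $L^{s/2}$ norm of $g^TWg$. For fixed $X$, the SVD of $X$ and Minkowski's inequality bound the conditional $L^{s/2}$ norm of $\|W^{1/2}G_{\mathcal I}^TX\|_F^2$ by $\varrho\|X\|_F^2$. Applying this to each Gaussian factor bounds the centred part by $2\varrho\|B'\|_F$. Since $\|\varrho\|_s\lesssim1$, (A.5) gives
$$\|\Gamma(B')\|_s\lesssim[B'].\tag{A.6}$$

**Conclusion.** On $\mathcal I$ we have $N_i\ge1/2$ and $\sum|B_i|P_i\le\sqrt\nu\|B\|_F$. Hence $[BN^{-j}]\lesssim[B]$ for $j=1,2$. By Lemma A.2, also $\|\operatorname{tr}(BP\Xi)\|_s\lesssim\sqrt\nu\|B\|_F$.

The matrix $Y=R^{1/2}PR^{1/2}$ has the same nonzero eigenvalues as $N^{1/2}\Pi N^{1/2}$. Thus $0\preceq Y\preceq I$ and $\|Y\|_F^2\le y$. Since $H=N^{-1}R^{1/2}YR^{1/2}N^{-1}$ and $\Xi\preceq N^{-1}$, we obtain
$$|\operatorname{tr}(BH)|\le\sqrt y\;\Gamma(BN^{-2}),\qquad J_1\le\Gamma(BN^{-1})^2+8\sum_iB_i^2R_{ii}.$$
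For diagonal $B$, (A.2) gives
$$J_0=\operatorname{tr}B-\operatorname{tr}(BH)-F+\operatorname{tr}(BP\Xi).$$
Insert these estimates, (A.3) and (A.6) into Lemma A.1. The result is
$$\|F\|_s^2\lesssim\frac s\nu[B]^2+\frac{\|F\|_s^2}{\nu^2},$$
and the last term can be absorbed. ∎

**Proposition A.5.** *For $2\le s\le c_1\nu$, we have $\|\mathcal E-\Phi\|_s\lesssim\sqrt s\,\eta$.*

*Proof.* Apply Lemmas A.3 and A.4 to the off-diagonal and diagonal parts of $C$. Then use $\operatorname{tr}(PC)=-\operatorname{tr}(NC)=\nu b$. ∎

### A.2 A diffusion of the covariance matrix

Let $\Omega_t$ be a symmetric $d\times d$ Brownian motion. Its entries on and above the diagonal are independent, with variances $2t$ and $t$ respectively. Solve the Itô equation $dY_t=\frac12Y_t\,d\Omega_t$ with $Y_0=I$. The solution is invertible, and we put
$$K_t=K^{1/2}Y_tY_t^TK^{1/2}.$$

**Lemma A.6.** *Let $\theta$ be a bounded stopping time, and let $G$ be independent of $(\Omega_t)$. Then $\Pi(K_\theta^{1/2}G)$ has the same law as $\Pi(K^{1/2}G)$.*

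*Proof.* For a continuous function $f$ and invertible $X$, let $\bar f(X)=\mathbb Ef(\Pi(XG))$. This depends only on $XX^T$. The law of $Y_t$ is invariant under orthogonal conjugation, so the range of $Y_tG$ is uniformly distributed. Hence $\mathbb E\bar f(XY_t)=\bar f(X)$.

The matrix $Y_t^{-1}Y_{t+t'}$ is independent of the past and has the law of $Y_{t'}$. It follows that $\bar f(K^{1/2}Y_t)$ is a bounded continuous martingale. Apply optional stopping. ∎

By the polar decomposition of $K^{1/2}Y_t$, there is a Brownian motion $\Omega'_t$ with the same law as $\Omega_t$ such that
$$dK_t=K_t^{1/2}\,d\Omega'_t\,K_t^{1/2}+\tfrac{d+1}4K_t\,dt .$$
Let $f$ be a smooth function of $K$ that is invariant under scaling. Use dots for derivatives at $\varepsilon=0$ along $K^{1/2}(I+\varepsilon\Omega)K^{1/2}$, where $\Omega$ has the law of $\Omega_1$. By Itô's formula, $f(K_t)$ has drift and quadratic variation rate
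$$\mathcal Lf=\tfrac12\mathbb E\ddot f,\qquad|\nabla f|^2=\mathbb E\dot f^2 .$$
The product rule is $\mathcal L(fg)=(\mathcal Lf)g+f\mathcal Lg+\mathbb E\dot f\dot g$.

With $\mathsf A$ and $\ell$ fixed, $P$ is smooth and scale invariant. So are $\nu$, $\Phi$ and
$$T=\|C\|_F^2,\qquad\mu=\operatorname{tr}(PC),\qquad\beta=\frac{\mu}{\nu^2},\qquad\Theta=\frac T{\nu^2}+2\beta^2\nu .$$
Note that $b=\beta\nu$ and $\nu\Theta\le\eta^2\le2\nu\Theta$. The next lemma shows that $\beta$ and $\Theta$ are nearly conserved.

**Lemma A.7.** *Wherever $\nu\ge1$,*
$$\begin{aligned}
\mathcal L(1/\nu)&=1+O(1/\nu), & |\nabla(1/\nu)|&\lesssim\nu^{-3/2},\\
\mathcal L\beta&=O(\sqrt{\Theta/\nu}), & |\nabla\beta|&\lesssim\sqrt\Theta/\nu,\\
\mathcal L\Theta&=O(\Theta), & |\nabla\Theta|&\lesssim\Theta,\\
\mathcal L\Phi&=\beta\nu^2+O(\sqrt{\nu\Theta}), & |\nabla\Phi|^2&=2T .
\end{aligned}$$

*Proof.* Fix a point $K$, scaled so that $\kappa=1$. Subtracting a constant multiple of $I$ from $\mathsf A$ leaves $C$ unchanged and shifts $\Phi$ by a constant. We may therefore assume $a=0$ at this point. Write $\mathsf q$ for a polynomial in $P$, not always the same, with degree and coefficients $O(1)$. Put $w=\nu\sqrt\Theta$, so that $T\le w^2$ and $|\mu|\le\sqrt\nu\,w$.

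Every $\mathsf q$ is a bounded combination of $N$, $P$ and a term $S\mathsf q$. Since $\operatorname{tr}C=0$, it follows that
$$|\operatorname{tr}(C\mathsf q)|\lesssim|\mu|+\sqrt{\nu T}\lesssim\sqrt\nu\,w .\tag{A.7}$$

**Derivatives of $P$.** Along the perturbation, write $\kappa_\varepsilon=1+\varepsilon h+\varepsilon^2h'+\cdots$ and $\widehat\Omega=\Omega-hI$. Then $(I+\varepsilon\Omega)/\kappa_\varepsilon=I+\Delta$, where
$$\Delta=\varepsilon\widehat\Omega+\varepsilon^2\big((h^2-h')I-h\Omega\big)+\cdots .$$
The resolvent expansion gives $P_\varepsilon=P+S^{1/2}(\Delta-\Delta P\Delta)S^{1/2}+\cdots$. Since $\operatorname{tr}P_\varepsilon=\ell$, we have $h=\operatorname{tr}(S\Omega)/\nu$, and so $\mathbb E[h\Omega]=2S/\nu$. For every fixed matrix $X$,
$$\mathbb E[\widehat\Omega X\widehat\Omega]=(\operatorname{tr}X)I+X^T-\frac2\nu(SX+XS)+\frac{2\operatorname{tr}S^2}{\nu^2}X,\tag{A.8}$$
$$\mathbb E\big(\operatorname{tr}(X\widehat\Omega)\big)^2\lesssim\|X\|_F^2+(\operatorname{tr}X)^2/\nu .\tag{A.9}$$
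Consequently,
$$\dot P=S^{1/2}\widehat\Omega S^{1/2},\qquad\mathcal LP=S(xI-P+\mathsf q/\nu)$$
for some scalar $x$. The constraint $\operatorname{tr}\mathcal LP=0$ forces $x=O(1)$. It follows that $\dot\Phi=-\operatorname{tr}(C\Omega)$ and $\mathcal L\Phi=\mu+O(w/\sqrt\nu)$. This proves the last line of the lemma.

The product rule and (A.8) also give
$$\dot S=S^{1/2}(N\widehat\Omega-\widehat\Omega P)S^{1/2},\qquad\mathcal LS=S(-\nu I+\mathsf q),$$
$$\mathcal L(SP)=S\big((\nu-\operatorname{tr}(SP))I-2\nu P+\mathsf q\big).$$
For $X\in\{S,SP,S^2\}$, the derivative $\dot X$ is a sum of $O(1)$ terms of the form $S^{1/2}\mathsf q\,\widehat\Omega\,\mathsf qS^{1/2}$. By (A.7) and (A.9),
$$|\nabla\operatorname{tr}X|\lesssim\sqrt\nu,\qquad|\nabla\operatorname{tr}(\mathsf AX)|\lesssim w .$$

**The functions $\nu$ and $\beta$.** We have $\mathcal L\nu=-\nu^2+O(\nu)$. Thus, for $j=1,2$,
$$\mathcal L\nu^{-j}=j\nu^{1-j}+O(\nu^{-j}),\qquad|\nabla\nu^{-j}|\lesssim\nu^{-j-1/2}.\tag{A.10}$$
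This proves the first line.

Since $a=\operatorname{tr}(\mathsf AS)/\nu$ vanishes at our point, we get $|\nabla a|\lesssim w/\nu$ and $|\mathcal La|\lesssim w/\sqrt\nu$. Now $\mu=\operatorname{tr}(\mathsf ASP)-a\operatorname{tr}(SP)$, so
$$\mathcal L\mu=-2\nu\mu+O(\sqrt\nu\,w),\qquad|\nabla\mu|\lesssim w .$$
In $\mathcal L(\mu\nu^{-2})$, the leading terms cancel by (A.10). This proves the second line.

**The function $\Theta$.** Write
$$T=\operatorname{tr}(\mathsf AS\mathsf AS)-2a\operatorname{tr}(\mathsf AS^2)+a^2\operatorname{tr}S^2 .$$
The last two terms contribute $O(w^2)$ to $\mathcal LT$. The first contributes
$$-2\nu T+O(T)+\mathbb E\operatorname{tr}\big([C(N\widehat\Omega-\widehat\Omega P)]^2\big).$$
By (A.8), $\mathbb E\operatorname{tr}(X\widehat\Omega Y\widehat\Omega)=\operatorname{tr}X\operatorname{tr}Y+O(\|X\|_F\|Y\|_F)$. The expectation above is therefore
$$(\operatorname{tr}CN)^2+(\operatorname{tr}CP)^2-2\operatorname{tr}C\operatorname{tr}(CS)+O(T)=2\mu^2+O(T).$$
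Also, $\dot T=2\operatorname{tr}(C^2(N\widehat\Omega-\widehat\Omega P))-2\dot a\operatorname{tr}(CS)$. Hence
$$\mathcal LT=-2\nu T+2\mu^2+O(w^2),\qquad|\nabla T|\lesssim w^2 .$$
Using (A.10), the second line of the lemma and $\beta^2\nu\le\Theta$, we find
$$\mathcal L(T/\nu^2)=2\beta^2\nu^2+O(\Theta),\qquad\mathcal L(\beta^2\nu)=-\beta^2\nu^2+O(\Theta).$$
Both functions have gradient $O(\Theta)$. The leading terms cancel in $\mathcal L\Theta$, which proves the third line. ∎

### A.3 Completion of the proof

A subscript $t$ now denotes evaluation at $K_t$, so the theorem concerns the values at time $0$. If $\Theta_0=0$, then $C=0$ and $\mathcal E=\Phi$, and there is nothing to prove. Otherwise, scale $A$ so that $\Theta_0=1$. Then $2\beta_0^2\le1/\nu_0$ and $\eta\ge\sqrt{\nu_0}$. It suffices to construct a coupling whose error in $L^s$ is $O(s\sqrt{\log(\nu_0/s)})$.

**Stopping.** Put $v_t=(t+1/\nu_0)^{-1}$. Define $t_*$ by $v_{t_*}=2s/c_1$; it is positive when $c$ is small. Let
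$$\theta=t_*\wedge\inf\Big\{t:\Big|\frac1{\nu_t}-\frac1{v_t}\Big|\ge\frac1{2v_t}\Big\},\qquad\delta_t=\frac1{\nu_{t\wedge\theta}}-\frac1{v_{t\wedge\theta}} .$$
Up to time $\theta$, we have $\frac23v_t\le\nu_t\le2v_t$ and $s\le c_1\nu_t$, and $\Theta_t$ is bounded. For $t\le t_*$, we have $tv_t\le1$ and $st\le1$.

By Lemma A.7, $\mathcal L\Theta^s\lesssim s^2\Theta^s$. Gronwall's inequality gives $\|\Theta_{t\wedge\theta}\|_s\le e^{O(st)}\lesssim1$. Lemma A.7, (2.1) and Minkowski's inequality then give, for $t\le t_*$,
$$\|\Theta_{t\wedge\theta}-1\|_s\lesssim\sqrt{st},\qquad\|\beta_{t\wedge\theta}-\beta_0\|_{2s}\lesssim\frac{\sqrt{st}}{v_t},\qquad\Big\|\sup_{t'\le t}|\delta_{t'}|\Big\|_s\lesssim\frac{\sqrt{st}}{v_t^{3/2}} .\tag{A.11}$$

If $\theta<t_*$, then $v_\theta=2v_\theta^2|\delta_\theta|$. Split $[0,t_*]$ into $O(\log(\nu_0/s))$ intervals, on each of which $v_t$ changes by a factor of at most two. By (A.11), the supremum of $v_t^2|\delta_t|$ over any one interval has $L^s$ norm $O(\sqrt s)$. Therefore
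$$\|v_\theta\|_s\lesssim s+\sqrt s\log(\nu_0/s)\lesssim s\log(\nu_0/s).\tag{A.12}$$

**The Gaussian variable.** By Lemma A.7, there is a scalar Brownian motion $B_t$ such that
$$d\Phi_t=(\mathcal L\Phi)_t\,dt+\sqrt{2T_t}\,dB_t .$$
We compare $T_t=\nu_t^2\Theta_t-2\beta_t^2\nu_t^3$ with the deterministic function
$$\overline T_t=v_t^2-2\beta_0^2v_t^3\ \ge\ v_t^2(1-v_t/\nu_0)=tv_t^3 .$$
Define
$$\mathcal G=\Phi_0+\int_0^\infty\beta_0v_t^2\,dt+\int_0^\infty\sqrt{2\overline T_t}\,dB_t .$$
Since $\int_0^\infty v_t^2\,dt=\nu_0$ and $\int_0^\infty v_t^3\,dt=\nu_0^2/2$, the variable $\mathcal G$ is Gaussian with mean $\Phi_0+b$ and variance $2\nu_0-2b^2=\eta^2$.

Let $\mathcal E'$ be the error obtained from $K_\theta$ and an independent $G$. By Lemma A.6, it has the law of $\mathcal E$. We write $\mathcal E'-\mathcal G=X_1+X_2+X_3-X_4$, where
$$X_1=\int_0^\theta\Big(\sqrt{2T_t}-\sqrt{2\overline T_t}\Big)dB_t,\qquad X_2=\int_0^\theta\big((\mathcal L\Phi)_t-\beta_0v_t^2\big)dt,$$
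$$X_3=\mathcal E'-\Phi_\theta,\qquad X_4=\int_\theta^\infty\beta_0v_t^2\,dt+\int_\theta^\infty\sqrt{2\overline T_t}\,dB_t .$$

**Before the stopping time.** On the event $\{t<\theta\}$, we have $|\nu_t-v_t|\le2v_t^2|\delta_t|$. Also $|\beta_0|\le v_t^{-1/2}$. Hence, on this event,
$$|T_t-\overline T_t|\lesssim v_t^2|\Theta_t-1|+v_t^3|\delta_t|+v_t^3|\beta_t^2-\beta_0^2| .$$
By (A.11), $\|(T_t-\overline T_t)\mathbf 1_{t<\theta}\|_s\lesssim v_t^2\sqrt{st}$. Dividing by $\overline T_t^{1/2}\ge(tv_t^3)^{1/2}$ gives
$$\big\|\big(T_t^{1/2}-\overline T_t^{1/2}\big)\mathbf 1_{t<\theta}\big\|_s^2\lesssim sv_t .$$
It follows from (2.1) that
$$\|X_1\|_s^2\lesssim s^2\int_0^{t_*}v_t\,dt\le s^2\log(\nu_0/s).$$
Similarly, Lemma A.7 and (A.11) give
$$\big\|\big((\mathcal L\Phi)_t-\beta_0v_t^2\big)\mathbf 1_{t<\theta}\big\|_s\lesssim v_t\sqrt{st}+\sqrt{v_t}\lesssim\sqrt{s/t}.$$
Thus $\|X_2\|_s\lesssim\sqrt{st_*}\le1$.

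**After the stopping time.** Condition on the path up to $\theta$. Proposition A.5, applied to $K_\theta$, bounds the conditional $L^s$ norm of $X_3$ by $O(\sqrt{s\nu_\theta\Theta_\theta})$. The variable $X_4$ is conditionally Gaussian, with mean at most $\sqrt{v_\theta}$ in absolute value and variance at most $2v_\theta$. By the Cauchy–Schwarz inequality and (A.12),
$$\|X_3\|_s+\|X_4\|_s\lesssim\sqrt{s\,\|v_\theta\|_s\,(1+\|\Theta_\theta\|_s)}\lesssim s\sqrt{\log(\nu_0/s)} .$$
Adding the four estimates proves Theorem 3.1. ∎

## References

1. D. Akhtiamov, R. Ghane and B. Hassibi, *A precise performance analysis of the randomized singular value decomposition*, arXiv:2510.06490, 2025.
2. Z. D. Bai, B. Q. Miao and G. M. Pan, *On asymptotics of eigenvectors of large sample covariance matrix*, Ann. Probab. 35 (2007).
3. M. T. Barlow and M. Yor, *Semi-martingale inequalities via the Garsia–Rodemich–Rumsey lemma, and applications to local times*, J. Funct. Anal. 49 (1982).
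4. N. Boullé and A. Townsend, *A generalization of the randomized singular value decomposition*, ICLR, 2022.
5. E. Candès, J. Romberg and T. Tao, *Stable signal recovery from incomplete and inaccurate measurements*, Comm. Pure Appl. Math. 59 (2006).
6. S. Chatterjee, *Stein's method for concentration inequalities*, Probab. Theory Related Fields 138 (2007).
7. C. Cheng, *Dimension-free spectral laws and the risk of spectral filters*, arXiv:2611.21254, 2026.
8. C. Cheng and A. Montanari, *Dimension free ridge regression*, Ann. Statist. 52 (2024).
9. M. Dereziński, F. Liang, Z. Liao and M. W. Mahoney, *Precise expressions for random projections: Low-rank approximation and randomized Newton*, NeurIPS, 2020.
10. R. Eldan, D. Mikulincer and A. Zhai, *The CLT in high dimensions: quantitative bounds via martingale embedding*, Ann. Probab. 48 (2020).
11. E. N. Epperly and R. J. Webber, *Sharp analysis of sketched least squares and randomized low-rank approximation*, arXiv:2605.19096, 2026.
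12. H. Furstenberg, *A Poisson formula for semi-simple Lie groups*, Ann. of Math. 77 (1963).
13. M. Gu, *Subspace iteration randomization and singular value problems*, SIAM J. Sci. Comput. 37 (2015).
14. N. Halko, P.-G. Martinsson and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev. 53 (2011).
15. Y. Hu, Q. Yang and X. Han, *Generalized linear spectral statistics of high-dimensional sample covariance matrices and its applications*, arXiv:2406.05811, 2024.
16. T. Misiakiewicz and B. Saeed, *A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator*, arXiv:2403.08938, 2024.
17. J. R. Norris, L. C. G. Rogers and D. Williams, *Brownian motions of ellipsoids*, Trans. Amer. Math. Soc. 294 (1986).
18. L. Pastur and M. Shcherbina, *Eigenvalue Distribution of Large Random Matrices*, AMS, 2011.
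19. A. Scotto Di Perrotolo, Y. Diouane, S. Gürol and X. Vasseur, *A unified error analysis for randomized low-rank approximation with application to data assimilation*, arXiv:2405.04811, 2024.
20. D. von Rosen, *Moments for the inverted Wishart distribution*, Scand. J. Statist. 15 (1988).
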